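\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title{A Quasi-Linear Galerkin Algorithm for All Semialgebraic\\
Fourier Integral Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for Fourier integral operators require a phase that is smooth,
or singular on a set of special shape. We show that every oscillatory integral
operator with bounded semialgebraic domain, phase and amplitude has a fast
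algorithm, whatever its singularities, caustics and degeneracies. When the
dimensions and the number and degrees of the defining polynomials are fixed,
its $N^d\times N^d$ Fourier--Galerkin matrix can be applied with error
$\eps\ge N2^{-\sqrt N}$ in $O(N^d\log^d(N/\eps))$ operations, uniformly in the
coefficients of the polynomials. The precomputation is deterministic and also
quasi-linear, in exact real arithmetic with polynomial root extraction. The
main new ingredient is an inequality valid for any finite measure: the number
of its large Gaussian wave packet coefficients is bounded by its Hilbert
function over the Weyl algebra. The results extend to operators with analytic
or smooth coefficients, and to point-sampled kernels that the grid resolves at
all but a quasi-linear number of pairs.
\end{abstract}

\section{Introduction}

Write $e(t)=e^{2\pi i t}$. We study fast algorithms for operators $T$ on
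functions on $[0,1]^d$ that are given by
\begin{equation}\label{eq:T}
\langle Tf,g\rangle=\int_S a(z)\,e(\Phi(z))\,f(Y(z))\,\overline{g(X(z))}\,dz,
\end{equation}
where
\begin{itemize}
\item $S\subset[0,1]^m$ is a domain of integration, with $m$ unrelated to $d$;
\item $a:S\to[-1,1]$ is an amplitude and $\Phi:S\to[-\Lambda,\Lambda]$ is a
phase, with $\Lambda\ge2$;
\item $X,Y:S\to[0,1]^d$ give the target point and the source point.
\end{itemize}
A Fourier integral operator (FIO)
$f\mapsto\int a(x,\xi)e(\phi(x,\xi))\widehat f(\xi)\,d\xi$, restricted to
$|\xi|\lesssim N$, has this form up to scaling. One takes $z=(x,y,\xi/N)$ and
$\Phi=\phi(x,\xi)-y\cdot\xi$. Generalized Radon transforms and FIOs with
additional phase variables, as needed at caustics, are also included.

We discretize $T$ in the basis $e(k\cdot x)$ with
$k\in\Omega=\Z^d\cap[-N/2,N/2)^d$. This gives the Galerkin matrix
\begin{equation}\label{eq:M}
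M_{kl}=\int e(l\cdot y-k\cdot x)\,dK(x,y),\qquad k,l\in\Omega,
\end{equation}
where the \emph{kernel measure} $K$ is the image of $1_S\,a\,e(\Phi)\,dz$ under
$W=(X,Y)$. The matrix is in general dense, with $N^{2d}$ entries. Our goal is
to apply it in about $N^d$ operations.

\subsection{Previous work}

For homogeneous phases that are analytic away from $\xi=0$, Cand\`es, Demanet
and Ying \cite{CDY} obtained an $O(N^2\log N)$ algorithm in two dimensions.
They combined the butterfly scheme \cite{MB,OWR} with polar coordinates. Li,
Yang and Ying \cite{LYY}, whose paper is our starting point, replaced the
change of coordinates by a decomposition into dyadic coronas around the
singular point. Algebraic butterfly factorizations, such as \cite{PBCHM}, are
efficient once the matrix is known to have complementary low-rank structure.

A second approach uses wave packets. Smooth nondegenerate FIOs are sparse in
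curvelet frames \cite{CD} or, for another class of phases, in Gabor frames
\cite{CNR}. De Hoop, Uhlmann, Vasy and Wendt \cite{dHUVW} treat caustics when
the canonical relation is a smooth graph, with an accuracy tied to the
frequency scale. Some singular kernels have their own algorithms, notably the
Helmholtz kernel \cite{EY} and partial Fourier transforms with radial cutoffs in
one and two dimensions \cite{YF}.

Our tools come from the theory of holonomic functions, due to Bernstein
\cite{Ber} and developed for symbolic computation in \cite{Zei,Weg,Oak}. That
integrals over semialgebraic sets are holonomic is classical. Recurrences have
also been used to obtain fast exact matrix-vector products by a different,
algebraic, method \cite{DGPRR}.

\subsection{Motivation}

The coronas of \cite{LYY} work because the singular set is one frequency, the
same for every $x$. Consider instead the one-way wave extrapolator
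\begin{equation}\label{eq:oneway}
(Tf)(x)=\int_{|\xi|<N/v(x)}
e\Big(x\cdot\xi+\sqrt{N^2/v(x)^2-|\xi|^2}\Big)\widehat f(\xi)\,d\xi .
\end{equation}
Its kernel is singular on a curved hypersurface in $(x,\xi)$. Refining boxes
toward that hypersurface produces about $N^{2d-1}$ of them. Ying and Fomel
\cite{YF} handle the cutoff in a discrete version of \eqref{eq:oneway} for
$d\le2$, and leave the treatment of the square root to future work.

This raises the question of which singularities are compatible with a
quasi-linear algorithm. For the matrix \eqref{eq:M}, we show that all
semialgebraic ones are.

\subsection{Our contribution}

A semialgebraic set has \emph{size} $\Delta\ge2$ if it is a Boolean combination
of at most $\Delta$ polynomial equations and inequalities, counted with
repetition, of degree at most $\Delta$. A function has size $\Delta$ if its graph
does. The coefficients are arbitrary real numbers. Throughout,
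\[
n=2d,\qquad R=\sqrt N,\qquad L=\log_2(N/\eps),\qquad 0<\eps\le\tfrac12 .
\]
We assume that $N$ is a power of $4$ and that $L\le R$; both can be arranged by
enlarging $N$. Implicit constants and exponents depend only on the dimensions,
unless stated otherwise.

Costs are counted in exact real arithmetic. Comparisons, indexing, $\exp$,
$\sin$ and $\cos$ have unit cost, and the real roots of a polynomial of degree
$\Delta$ cost $\Delta^{O(1)}$. After the precomputation, only additions and
multiplications by stored constants are used.

\begin{theorem}\label{thm:main}
Let $S,a,\Phi,X,Y$ in \eqref{eq:T} be semialgebraic of size $\Delta$. There is
a matrix $\widetilde M$ with $\|M-\widetilde M\|_2\le\eps$ such that
\begin{enumerate}
\item[(i)] $\widetilde M$ and its adjoint can be applied to any vector in
$\Delta^{O(1)}N^dL^d$ operations;
\item[(ii)] a deterministic algorithm builds this representation from the
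defining polynomials in $N^d(\Delta L\log\Lambda)^{O(1)}$ operations.
\end{enumerate}
\end{theorem}

No continuity, homogeneity or rank condition is assumed. The error is
absolute, but a normalizing factor $N^{O(1)}$ changes $L$ only by a constant
factor. Complex amplitudes are handled by linearity.

Part (i) comes from a more general principle. For a distribution $u$ on $\R^n$,
define its \emph{Hilbert function}
\[
H_u(k)=\dim\operatorname{span}\{t^\alpha\p^\sigma u:\ |\alpha|+|\sigma|\le k\}.
\]
It is always $O(k^{2n})$, and $u$ is called \emph{holonomic} if it is $O(k^n)$.

\begin{theorem}\label{thm:hol}
Let $K$ be any complex measure on $[0,1]^{2d}$ of total variation at most $1$.
Then the matrix \eqref{eq:M} is within $\eps$, in spectral norm, of a matrix
that can be applied in $O\big(N^dL+H_K(C\sqrt{NL})\big)$ operations, where
$C=C(d)$. For holonomic $K$ this is $O_K(N^dL^d)$.
\end{theorem}

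Theorem \ref{thm:hol} makes no claim about precomputation. To our knowledge,
both theorems are new, as is the sparsity inequality behind them
(Theorem \ref{thm:sparse}). The gain over butterfly algorithms is in scope. On
the operators that those algorithms cover, at fixed $\eps$, their factor
$\log N$ is smaller than our $\log^dN$ when $d\ge2$.

\subsection{Organization}

Section \ref{sec:fact} factors $M$ through Gaussian wave packets. Section
\ref{sec:sparse} proves that the middle factor is sparse. Section \ref{sec:alg}
locates and computes its large entries. Section \ref{sec:ex} gives extensions
and examples, and Section \ref{sec:concl} lists what remains open.

\section{The wave packet factorization}\label{sec:fact}

For $\nu=(j,\beta)\in\R^2$ let
\[
g_\nu(t)=2^{1/4}e^{-\pi(t-j)^2}e(\beta(t-j)).
\]
In several variables, $g_\nu$ is the tensor product of these functions. Let
$J=\lceil C_0L\rceil$ with $C_0=C_0(d)$ large, and put $\delta=2^{-J}$. The
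following is an explicit form of the usual Gaussian Gabor expansion.

\begin{lemma}\label{lem:frame}
There are a set $\Gamma\subset\Z\times\frac12\Z$, contained in a ball of radius
$O(R)$ about $0$, and a matrix $U$ with entries $O(1)$, such that
\[
\Big|e(lt/R)-\sum_{\nu\in\Gamma}U_{\nu l}\,g_\nu(t)\Big|\lesssim\delta
\qquad(0\le t\le R,\ l\in\Z,\ |l|\le N/2).
\]
After $NJ^{O(1)}$ operations of precomputation, $U$ and $U^T$ can be applied in
$O(NJ)$ operations.
\end{lemma}

\begin{proof}
Write $\omega=l/R=\beta_l+\theta$ with $\beta_l\in\frac12\Z$ and
$|\theta|\le\frac14$. Let $\varphi_\theta(p)=e^{-\pi(\theta+p)^2}$ for $p\in\Z$.
Poisson summation gives, for $q\in\Z$,
\begin{equation}\label{eq:poisson}
2^{-1/4}\sum_{j\in\Z}e(\omega j)\,g_{(j,\beta_l+q)}(t)
=\sum_{p\in\Z}\varphi_\theta(p-q)\,e((\omega+p)t).
\end{equation}
Consider the convolution algebra with norm $\sum_p2^{|p|}|\varphi(p)|$. The
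distance from $e^{\pi\theta^2}\varphi_\theta$ to its identity is at most
$\sum_{p\ne0}2^{|p|}e^{-\pi p^2+\pi|p|/2}<0.84$. So $\varphi_\theta$ has an
inverse $\gamma_\theta$ of norm at most $8$. A truncated Neumann series
computes it to within $\delta$ in this norm, in $J^{O(1)}$ operations.

Multiply \eqref{eq:poisson} by $\gamma_\theta(q)$ and sum over $q$. The right
side becomes $e(\omega t)$. Keeping only $|q|\le J$ and $-J\le j\le R+J$ causes
an error $O(\delta)$ on $[0,R]$. For these $q$ and $j$ we set
\[
U_{(j,\beta_l+q),\,l}=2^{-1/4}\gamma_\theta(q)\,e(lj/R),
\]
and all other entries are zero. Since $J\lesssim R$, there are $O(R)$ values of
$\beta$. Each involves $O(RJ)$ values of $l$, and $e(lj/R)$ depends only on $l$
and $j$ modulo $R$. Each $\beta$ is therefore handled by weighting the input,
summing over residue classes, and one FFT of length $R$. The transpose reverses
these steps.
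\end{proof}

Let $U_d$ consist of the columns of $U^{\otimes d}$ indexed by $\Omega$. Let
$V_d$ have as its column $k\in\Omega$ the column $-k$ of $U^{\otimes d}$. Both
matrices and their transposes are applied one dimension at a time in $O(N^dL)$
operations. Define
\begin{equation}\label{eq:c}
c(\nu)=\int g_\nu(Rw)\,dK(w),\qquad\nu\in\R^{2n}.
\end{equation}
The values of $c$ on $\Gamma^d\times\Gamma^d$ form a matrix $G$ with $O(N^d)$
rows and columns. By Lemma \ref{lem:frame}, the entries of $M-V_d^TGU_d$ are
$O(\delta)$. Hence, if $\widetilde G$ is within $\delta$ of $G$ in every entry,
\begin{equation}\label{eq:fact}
\|M-V_d^T\widetilde GU_d\|_2\le CN^{3d}\delta\le\eps .
\end{equation}
It remains to show that $\widetilde G$ can be chosen sparse, and to find it.

\section{Sparse approximations}\label{sec:sparse}

\subsection{The Hilbert function bounds the number of large coefficients}

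\begin{theorem}\label{thm:sparse}
Let $u$ be a complex measure on $\R^n$ of total variation at most $1$, and let
$c(\nu)=\int g_\nu\,du$. Let $r\ge2$ be an integer and $0<\eta\le\frac12$.
Divide $[-r,r)^{2n}$ into half-open unit cubes. The number of cubes containing
a point with $|c(\nu)|\ge\eta$ is at most
\[
C\,H_u\Big(Cr\sqrt{\log(r/\eta)}+C\log(r/\eta)\Big),\qquad C=C(n).
\]
\end{theorem}

The idea is that a differential operator of degree about $r$ can extract a
single wave packet from $u$. Different packets are nearly independent, so
there cannot be many more of them than the dimension of the space that such
operators generate from $u$.

The operator is built from a polynomial known in the study of approximate
inclusion--exclusion and approximate degree \cite{KLS,BCWZ}. We recall a
construction in the manner of \cite{She}. Below, $T_q$ is the Chebyshev
polynomial of degree $q$.

\begin{lemma}\label{lem:poly}
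For integers $h\ge1$ and $A\ge400h$ there is a polynomial $p$ of degree at most
$5\sqrt{Ah}$ with
\[
p(0)=1,\qquad |p(k)|\le2e^{-2h}\quad(k=1,\dots,A),\qquad
|p(k)|\le e^k\quad(k>A).
\]
\end{lemma}

\begin{proof}
Put $q_0=\lceil\sqrt{Ah}\rceil$ and $q_i=\lceil\sqrt{A/i}\rceil$ for
$1\le i\le h$. Define
\[
p(x)=\frac{T_{q_0}\big(\frac{A+h-2x}{A-h}\big)}{T_{q_0}\big(\frac{A+h}{A-h}\big)}
\prod_{i=1}^hT_{q_i}\Big(1-\frac xi\Big(1-\cos\frac{\pi}{2q_i}\Big)\Big).
\]
The degree is at most $3\sqrt{Ah}+h+1\le5\sqrt{Ah}\le A/4$. Each factor equals
$1$ at $0$ and is bounded by $1$ on $[0,A]$; for the factors in the product,
this follows from $\frac Ai(1-\cos\frac\pi{2q_i})\le\pi^2/8<2$. The $i$th
factor of the product vanishes at $i$. On $[h,A]$ the quotient is at most
$2e^{-2q_0\sqrt{h/A}}\le2e^{-2h}$ in modulus. Finally, the extremal property of
Chebyshev polynomials gives $|p(k)|\le(4k/A)^{\deg p}\le e^k$ for $k>A$.
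\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Choose one point with $|c(\nu)|\ge\eta$ in each cube that has one, and call the
resulting set $I$. We may assume that $I$ is nonempty. For $\nu=(j,\beta)$
consider the shifted harmonic oscillator
\[
\cN_\nu=\pi\sum_{s=1}^n\Big((t_s-j_s)^2+
\Big(\frac{\p_s}{2\pi i}-\beta_s\Big)^2\Big)-\frac n2 .
\]
We use the following standard facts \cite[Chapter 1]{Fol}. Its eigenvalues are
$0,1,2,\dots$, and its kernel is spanned by $g_\nu$. Its spectral projections
$\Pi_k$ satisfy
\begin{equation}\label{eq:coh}
\|\Pi_kg_\mu\|_2^2=e^{-\lambda}\lambda^k/k!,\qquad\lambda=\pi|\mu-\nu|^2.
\end{equation}
The $k$th eigenspace has an orthonormal basis of at most $(k+1)^n$ shifted and
modulated Hermite functions. These are uniformly bounded, so
$\|\Pi_kg_\mu\|_\infty\lesssim(k+1)^n\|\Pi_kg_\mu\|_2$.

For $\mu,\nu\in I$ we have $\lambda\le8\pi nr^2$. Take
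$h=\lceil C_1\log(r/\eta)\rceil$ and $A=400h+\lceil8\pi e^7nr^2\rceil$, and let
$p$ be given by Lemma \ref{lem:poly}. For $k>A$, \eqref{eq:coh} gives
$\|\Pi_kg_\mu\|_2\le(e\lambda/k)^{k/2}\le e^{-3k}$. Therefore
\[
\big\|p(\cN_\nu)g_\mu-\langle g_\mu,g_\nu\rangle g_\nu\big\|_\infty
\le\sum_{k\ge1}|p(k)|\,\|\Pi_kg_\mu\|_\infty
\lesssim A^{n+1}e^{-2h}+e^{-A}.
\]
Since $|I|\le(2r)^{2n}$, the left side is at most $\eta/(2|I|)$ when
$C_1=C_1(n)$ is large enough.

Now define the $I\times I$ matrix
\[
Z_{\nu\mu}=\frac1{c(\nu)}\int p(\cN_\nu)g_\mu\,du .
\]
We have just shown that
$|Z_{\nu\mu}-\langle g_\mu,g_\nu\rangle|\le1/(2|I|)$. Also
$|\langle g_\mu,g_\nu\rangle|^2=e^{-\pi|\mu-\nu|^2}$, and $I$ has at most one
point in each unit cube. Hence $|\operatorname{tr}Z|\ge|I|/2$ and
$\|Z\|_F^2\lesssim|I|$. The usual trace bound for the rank (compare
\cite{Alon}) gives
\[
\operatorname{rank}Z\ge\frac{|\operatorname{tr}Z|^2}{\|Z\|_F^2}\gtrsim|I|.
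\]

On the other hand, row $\nu$ of $Z$ is obtained by testing the distribution
$c(\nu)^{-1}p(\cN_\nu)^Tu$ against the fixed family $(g_\mu)_{\mu\in I}$. Here
the superscript denotes the formal transpose. The operator $p(\cN_\nu)^T$ has
total degree at most $2\deg p$ in $(t,\p)$. All these distributions therefore
lie in one space of dimension $H_u(2\deg p)$, and
$\operatorname{rank}Z\le H_u(10\sqrt{Ah})$.
\end{proof}

The bound is attained up to constants. For a point mass at $0$ one has
$H_u(k)\asymp k^n$. If $\eta=1/r$ and $r$ is large, the number of cubes is of
order $r^n(\log r)^{n/2}$.

\begin{proof}[Proof of Theorem \ref{thm:hol}]
Apply Theorem \ref{thm:sparse} to the image of $K$ under $w\mapsto Rw$, with
$r=O(R)$ and $\eta=\delta$. Dilation does not change the Hilbert function, and
each unit cube contains at most $2^n$ points of $\Gamma^n$. So $G$ has
$O(H_K(C\sqrt{NL}))$ entries of modulus at least $\delta$. Keep these entries
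and use \eqref{eq:fact}.
\end{proof}

\subsection{Semialgebraic kernels}

From now until Section \ref{sec:ex} we assume $a=1$. This loses nothing: treat
the positive and negative parts of $a$ separately, and replace $S$ by
$\{(z,v):z\in S,\ 0<v<a_\pm(z)\}$.

We use the following fact about semialgebraic sets \cite[Chapters 5, 11]{BPR}.
In a fixed number of variables, quantifier elimination and cylindrical
decomposition of data of size $\Delta$ take $\Delta^{O(1)}$ arithmetic
operations. They produce $\Delta^{O(1)}$ sets of size $\Delta^{O(1)}$.

\begin{theorem}\label{thm:hilb}
Under the hypotheses of Theorem \ref{thm:main},
$H_K(k)\le\Delta^{O(1)}(k+1)^n$ for all $k\ge0$.
\end{theorem}

The proof follows Bernstein's counting argument \cite{Ber} and the elimination
arguments of \cite{Zei,Weg}. We give it in full because we need a bound for
every $k$ that is independent of the coefficients.

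Call $t_1,\dots,t_n,\p_1,\dots,\p_n$ the \emph{generators}. For a set $\cG$ of
generators, a \emph{$\cG$-operator} is a linear combination of monomials
$t^\alpha\p^\sigma$ that involve only elements of $\cG$. A distribution on $\R^n$
has \emph{relations of degree $D\ge1$} if, for every $\cG$ with $n+1$ elements,
it is annihilated by a nonzero $\cG$-operator of degree at most $D$.

\begin{lemma}\label{lem:rel}
If $u$ has relations of degree $D$, then $H_u(k)\le(4D)^n(k+1)^n$.
\end{lemma}

\begin{proof}
Order the monomials by total degree and then lexicographically. Commutators
lower the degree, so the exponents of leading monomials add under
multiplication. Suppose that a monomial has $n+1$ exponents that are at least
$D$. Then it is the leading monomial of a left multiple of the relation for
those $n+1$ generators. Its action on $u$ is thus a combination of the actions
of smaller monomials. By induction, the space defining $H_u(k)$ is spanned by
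the monomials with at least $n$ exponents below $D$. There are at most
$\binom{2n}nD^n(k+1)^n$ of these.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hilb}]
Let $n'=n+m+1$ and
\[
E=\{(w,z,\tau)\in\R^{n'}:\ z\in S,\ W(z)\le w,\ |\tau-\Phi(z)|<\tfrac14\},
\]
where $W(z)\le w$ is meant coordinatewise. This set has size $\Delta^{O(1)}$.
Put $u=1_E\,e(\tau)$ and $F(w)=\iint u\,dz\,d\tau$. We use the identity
\begin{equation}\label{eq:window}
e(\Phi)=\pi\int_{|\tau-\Phi|<1/4}e(\tau)\,d\tau ,
\end{equation}
a device that also appears in \cite{BGZZ}. It gives $K=\pi\,\p_1\cdots\p_nF$,
so that $H_K(k)\le H_F(k+n)$. By Lemma \ref{lem:rel}, it suffices to show that
$F$ has relations of degree $\Delta^{O(1)}$.

\emph{Relations for $u$.} Let $P$ be the square of the product of the nonzero
polynomials describing $E$, and let $b=\deg P+1$. The set $E'=E\cap\{P>0\}$ is
a union of components of $\{P>0\}$, and it differs from $E$ by a null set. Put
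$u_s=1_{E'}P^se(\tau)$ and $t=(w,z,\tau)$. For $|\alpha|+|\sigma|\le D$ we have,
on $E'$,
\[
t^\alpha\p^\sigma u_s=Q_{\alpha\sigma}(t,s)\,P^{s-D}e(\tau),
\]
where $Q_{\alpha\sigma}$ is a polynomial of degree at most $bD$ in $t$. Such
polynomials span a space of dimension at most $b^{n'}(D+1)^{n'}$ over $\C(s)$.
Any $n'+1$ generators give at least $(D+1)^{n'+1}/(n'+1)!$ monomials of degree
at most $D$.

Take $D=(n'+1)!\,b^{n'}=\Delta^{O(1)}$. The corresponding $Q_{\alpha\sigma}$ then
satisfy a nontrivial linear relation with coefficients in $\C[s]$. After
division by a power of $s$, these coefficients do not all vanish at $s=0$. They
define an operator $\cP(s)$ in the chosen generators with $\cP(0)\ne0$.

For $\operatorname{Re}s>D+1$ the function $u_s$ is of class $C^D$, with
derivatives vanishing off $E'$. So $\cP(s)u_s=0$ as a distribution. The map
$s\mapsto u_s\in L^1_{\rm loc}$ is holomorphic for $\operatorname{Re}s>0$, and
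$u_s\to u$ as $s\downarrow0$. Hence $\cP(0)u=0$, and $u$ has relations of
degree $D$.

\emph{Relations for $F$.} Let $\cG$ consist of $n+1$ generators in the variables
$w$, and write $y=(z,\tau)$. Adding the $m+1$ derivatives in $y$ gives $n'+1$
generators. So there is a relation $\sum_\sigma\p_y^\sigma\cP_\sigma u=0$, in
which the $\cP_\sigma$ are $\cG$-operators of degree at most $D$, not all zero.
Choose $\alpha$ with $\cP_\alpha\ne0$ and $|\alpha|$ minimal. The support of $u$
is bounded in $y$, so we may multiply the relation by $y^\alpha$ and integrate
in $y$. Since $\p_y^\sigma y^\alpha=0$ when $|\sigma|\ge|\alpha|$ and
$\sigma\ne\alpha$, the result is $\cP_\alpha F=0$.
\end{proof}

Theorems \ref{thm:hol} and \ref{thm:hilb}, with the factorization
\eqref{eq:fact}, prove Theorem \ref{thm:main}(i).

\section{The multiscale algorithm}\label{sec:alg}

We cannot afford to inspect all entries of $G$. Instead we search a dyadic
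tree in phase space, and discard any cube on which $\int|c|^2$ is small. This
quantity is itself a semialgebraic oscillatory integral, so we first need a
quadrature rule for such integrals.

\subsection{Coronas around a discriminant}

The next lemma is a variant of the analytic parametrizations of Yomdin
\cite{Yom} and of Binyamini and Novikov \cite{BN}. We include a proof because
the charts must be disjoint and computable. The dyadic shells in Step 2 play
the role of the coronas of \cite{LYY}.

A \emph{cell} is a map $\psi$ on $(0,1)^m$ of the form
\[
\psi_i(u)=\alpha_i(u_1,\dots,u_{i-1})+u_i\,\beta_i(u_1,\dots,u_{i-1}),
\qquad\beta_i>0.
\]
It is injective, and $\psi_1$ is affine. Let $\cU_\rho$ be the open
$\rho$-neighborhood of $[0,1]^m$ in $\C^m$. A function on $(0,1)^m$ is
\emph{$\rho$-regular} if it extends holomorphically to $\cU_\rho$ with modulus
at most $1/\rho$.

\begin{lemma}\label{lem:cells}
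Let $S\subset[0,1]^m$ and $f_1,\dots,f_\Delta:S\to[-1,1]$ have size $\Delta$, and
let $0<\eta\le\frac14$. In $(\Delta\log(1/\eta))^{O(1)}$ operations one can find
cells $\psi$ of size $\Delta^{O(1)}$ with the following properties. Their images
are disjoint subsets of $S$ and cover $S$ up to measure $\eta$. All $\psi_i$ and
$f_j\circ\psi$ are $\rho$-regular, with $1/\rho=\Delta^{O(1)}$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Whenever the problem is
split, the allowed loss of measure is divided equally among the parts.

\emph{Step 1: the $f_j$ are polynomials of degree at most $\Delta$.} By
cylindrical decomposition, $S$ is, up to a null set, a disjoint union of
$\Delta^{O(1)}$ bands
\[
\{(z',z_m):\ z'\in S',\ \theta_0(z')<z_m<\theta_1(z')\},
\qquad0\le\theta_0<\theta_1\le1.
\]
On such a band write
\[
f_j\big(z',\theta_0+s(\theta_1-\theta_0)\big)
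=\sum_{l=0}^\Delta b_{jl}(z')\,T_l(2s-1).
\]
The $b_{jl}$ are polynomials in $(z',\theta_0,\theta_1)$, and $|b_{jl}|\le2$
because $|f_j|\le1$. Apply the induction hypothesis to $S'$ and the functions
$\theta_0,\theta_1,b_{jl}/2$. Extend each resulting cell $\psi'$ by
$\psi_m=\theta_0\circ\psi'+u_m(\theta_1-\theta_0)\circ\psi'$. Regularity follows
because $T_l(2s-1)=O(1)$ within distance $\Delta^{-2}$ of $[0,1]$.

\emph{Step 2: the general case.} After a cylindrical decomposition adapted to
the graphs, we may assume that all $f_j$ are continuous on $S$. Multiply
together the variable $v$ and the nonzero polynomials in $(z,v)$ that describe
the graphs. Take the squarefree part, remove the factors $v-2$ and $v-3$ if
present, and call the result $Q$. A graph has empty interior and $|f_j|\le1$, so
$Q(z,f_j(z))=0$ on $S$. The polynomial
\[
P(z)=\operatorname{Res}_v(Q,\p_vQ)\,Q(z,2)\,Q(z,3)
\]
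is nonzero and has degree at most $D=\Delta^{O(1)}$. Normalize it so that
$\max_{[0,1]^m}|P|=1$. The Remez inequality of \cite{BG} states that
$\{z\in[0,1]^m:|P(z)|\le t\}$ has measure at most $4m\,t^{1/D}$. It is therefore
enough to treat the shells
\[
S_k=S\cap\{2^{-k-1}<|P|\le2^{-k}\},\qquad0\le k\lesssim D\log(1/\eta).
\]

Apply Step 1 to $S_k$ and the single polynomial $2^kP$. On each resulting cell,
$2^kP\circ\psi$ is $\rho$-regular and has modulus at least $\frac12$ on the real
cube. By Cauchy's estimate it has no zero in $\cU_{\rho'}$, where $\rho'$ is a
small constant times $\rho^2$. On this convex set, $Q(\psi(u),\cdot)$ has
constant degree and simple roots, none equal to $2$ or $3$. The roots are
therefore single-valued holomorphic functions. By continuity, $f_j\circ\psi$
coincides with one of them on $(0,1)^m$.

This root is bounded by $1$ on $[0,1]^m$ and omits the values $2$ and $3$.
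Schottky's theorem, applied on complex discs of radius $\rho'$ centered in
$[0,1]^m$, bounds it by an absolute constant on $\cU_{\rho'/2}$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $S\subset[0,1]^m$, $\Psi:S\to[-\Lambda,\Lambda]$ and
$\Theta:S\to[0,\infty)$ have size $\Delta$. Then $\int_Se(\Psi)e^{-\Theta}dz$ can
be computed to within $\eta\le\frac14$ in $(\Delta\log(\Lambda/\eta))^{O(1)}$
operations.
\end{lemma}

\begin{proof}
Let $h=C\log(\Delta\Lambda/\eta)$ and discard the set where $\Theta>h$. Use
\eqref{eq:window} to replace $e(\Psi)$ by an integral of $e(\tau)$. Rescale
$\tau\in[-\Lambda-1,\Lambda+1]$ to $[0,1]$ and make it the \emph{first}
coordinate. Apply Lemma \ref{lem:cells} to the resulting subset of
$[0,1]^{m+1}$ and the function $\Theta/h$, with loss of measure $e^{-h}$.

Up to a known factor of modulus $O(\Lambda)$, each cell contributes
\[
\int_{(0,1)^{m+1}}e(\kappa u_1)\,F(u)\,du,\qquad
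F=e^{-\Theta\circ\psi}\prod_i\beta_i,\quad\kappa\in\R .
\]
The function $F$ is holomorphic and bounded by $e^{O(h/\rho)}$ on $\cU_\rho$.
Its tensor interpolant at $(h/\rho)^{O(1)}$ interior Chebyshev nodes is
therefore within $e^{-h}$ of it. We integrate this polynomial against
$e(\kappa u_1)$ in closed form. The total error is
$\Lambda(\Delta h)^{O(1)}e^{-h}$, which is at most $\eta$ for large $C$.
\end{proof}

\subsection{The algorithm}

Choose a power of two $r=O(R)$ with $\Gamma^n\subset B_0=[-r,r)^{2n}$. For a
dyadic cube $B\subset B_0$ of side at least $1$, put
$\mathcal E(B)=\int_B|c(\nu)|^2d\nu$. Differentiating \eqref{eq:c} shows that
$|\nabla c|\lesssim r$ on $B_0$. So, for a small constant $c_1>0$,
\begin{equation}\label{eq:energy}
|c(\nu)|\ge\delta\text{ for some }\nu\in B
\quad\Longrightarrow\quad
\mathcal E(B)\ge3\delta_1,\qquad\delta_1:=c_1\delta^2(\delta/r)^{2n}.
\end{equation}

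\begin{enumerate}
\item \emph{Preliminaries.} Compute the weights in Lemma \ref{lem:frame}.
\item \emph{Recursion.} Starting with $B_0$, compute $\mathcal E(B)$ to within
$\delta_1$. Discard $B$ if the computed value is below $2\delta_1$. Otherwise
retain $B$, and visit its children if its side exceeds $1$.
\item \emph{Termination.} Compute $c(\nu)$ to within $\delta$ at the points of
$\Gamma^n$ in the retained unit cubes. These values are the entries of
$\widetilde G$; all other entries are zero.
\item \emph{Application.} For each input $f$, return $V_d^T\widetilde GU_df$.
\end{enumerate}

By \eqref{eq:energy}, no entry of modulus at least $\delta$ is discarded. Hence
\eqref{eq:fact} holds.

\subsection{Complexity analysis}

A retained cube has $\mathcal E(B)\ge\delta_1$. It therefore contains a point
where $|c|\ge\delta_2:=\delta_1^{1/2}(2r)^{-n}$, and $\log(r/\delta_2)=O(L)$.
The cubes of one level are disjoint unions of unit cubes. By Theorems
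\ref{thm:sparse} and \ref{thm:hilb}, each of the $O(\log N)$ levels has at most
$\Delta^{O(1)}(NL)^d$ retained cubes. Each of them has $2^{2n}$ children.

With $\nu=(j,\beta)$ we have
$\mathcal E(B)=2^{n/2}\int_{B\times S\times S}e(\Psi)e^{-\Theta}\,d\nu\,dz\,dz'$,
where
\begin{align*}
\Psi&=\Phi(z)-\Phi(z')+R\beta\cdot(W(z)-W(z')),\\
\Theta&=\pi|RW(z)-j|^2+\pi|RW(z')-j|^2 .
\end{align*}
These functions have size $\Delta^{O(1)}$, and $|\Psi|\le2\Lambda+O(N)$. After
rescaling $B$ to a unit cube, Lemma \ref{lem:quad} computes $\mathcal E(B)$ to
the required accuracy in $(\Delta L\log\Lambda)^{O(1)}$ operations. The same
bound holds for each $c(\nu)$.

Steps 1--3 thus cost $N^d(\Delta L\log\Lambda)^{O(1)}$, and Step 4 costs
$\Delta^{O(1)}N^dL^d$. This completes the proof of Theorem \ref{thm:main}.\qed

\section{Extensions and examples}\label{sec:ex}

In this section the implicit constants may depend on the fixed data.

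\subsection{Analytic and smooth coefficients}

Because the bounds are polynomial in $\Delta$, the data may involve
non-algebraic coefficients, such as a wave speed.

\begin{corollary}\label{cor:an}
Fix $b:[0,1]^m\to\R^p$ whose values are available at unit cost. Suppose that
each of $a,\Phi/N,X,Y$ has the form $F(z,b(z))$, with $F$ a fixed continuous
semialgebraic map on $[0,1]^m\times\R^p$. Suppose that
$S=\{z\in S_0:b_i(z)>0\text{ for }i\in I\}$ with $S_0$ a fixed semialgebraic
set, and that $|\{|b_i|\le t\}|\lesssim t^{\gamma}$ for all $i\in I$, all $t>0$
and some $\gamma>0$. Then precomputation and application of $M$ with error
$\eps$ cost
\begin{enumerate}
\item[(i)] $N^dL^{O(1)}$ operations, if $b$ is real analytic near $[0,1]^m$;
\item[(ii)] $O_\kappa(N^d(N/\eps)^\kappa)$ operations for every $\kappa>0$, if
$b\in C^\infty([0,1]^m)$.
\end{enumerate}
\end{corollary}

The sublevel condition holds automatically when $b_i$ is analytic and not
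identically zero.

\begin{proof}
Truncate the maps $F$ for $a,X,Y$ to their required ranges. Continuous
semialgebraic maps are H\"older continuous on compact sets. Together with the
sublevel condition, this shows that changing $b$ by $(\eps/N)^C$, with $C$
large, changes each entry of $M$ by at most $\eps N^{-d}/2$. Chebyshev
interpolation reaches this accuracy with degree $O(L)$ in case (i). In case
(ii), degree $O_{\kappa'}((N/\eps)^{\kappa'})$ suffices for every $\kappa'>0$.
Apply Theorem \ref{thm:main} to the interpolated data.
\end{proof}

\subsection{Point-sampled kernels}

The algorithms of \cite{CDY,LYY} act on point samples of the kernel. Let $K(w)$
be a bounded function supported in $[0,1]^{2d}$, whose values are available at
unit cost. Let $\mathcal X=[\frac14,\frac34]^d\cap N^{-1}\Z^d$, where $N$ may now
be any power of two. Fix $0<c_2\le\frac14$ and $C_2>0$. Call
$w\in\mathcal X\times\mathcal X$ \emph{resolved} if $K$ agrees, on the real points
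of the polydisc of radius $c_2/N$ about $w$, with a function that is holomorphic
and bounded by $C_2$ on that polydisc.

\begin{corollary}\label{cor:samp}
Suppose that $K(w)\,dw$ is a sum of a fixed number of kernel measures, each
covered by Corollary \ref{cor:an}(i), or by Theorem \ref{thm:main} with
$\Delta=O(1)$ and $\Lambda\le N^{O(1)}$. Suppose that we are given a list of
$N_u$ pairs that includes all the unresolved ones. Then precomputation and
application of $(K(x,y))_{x,y\in\mathcal X}$, with spectral error $\eps$, cost
$(N^d+N_u)L^{O(1)}$ operations.
\end{corollary}

\begin{proof}
Let $\rho=c_2/N$, $q=\lceil CL\rceil$, $s=\rho/q$ and $B=q/s=O(NL^2)$. Define the
filter
\[
\chi(t)=e^{-\pi|t|^2/s^2}\int_{[-B,B]^n}e(t\cdot\zeta)\,d\zeta,\qquad
\widehat\chi=1_{[-B,B]^n}*s^ne^{-\pi s^2|\cdot|^2}.
\]
For complex $\zeta$ with all $|\zeta_i|\le1/s$ we have
$|\widehat\chi(\zeta)-1|\lesssim e^{-q^2}$. Hence $\int\chi=1+O(e^{-q^2})$. If
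$\alpha\ne0$ and all $\alpha_i<q$, Cauchy's estimate gives
\[
\Big|\int t^\alpha\chi(t)\,dt\Big|\lesssim\alpha!\,s^{|\alpha|}e^{-q^2}
\le\rho^{|\alpha|}e^{-q^2}.
\]

Let $w$ be resolved, and let $P(t)$ be the Taylor polynomial of $K(w+t)$ of
degree below $q$ in each variable. Its coefficients are at most
$C_2\rho^{-|\alpha|}$, so $\int P\chi=K(w)+O(q^ne^{-q^2})$. For
$|t|_\infty\le\rho/2$ we have $|K(w+t)-P(t)|\lesssim2^{-q}$, while
$\|\chi\|_1\le(2q)^n$. For the remaining $t$ we use
\[
|K(w+t)|+|P(t)|\lesssim q^ne^{nq|t|/\rho},\qquad
|\chi(t)|\le(2B)^ne^{-\pi q^2|t|^2/\rho^2}.
\]
Since $\chi$ is even, these bounds give $(K*\chi)(w)=K(w)+O(q^n2^{-q})$.

For every $w\in\mathcal X\times\mathcal X$, Poisson summation gives
\[
(K*\chi)(w)=\sum_{k\in\Z^n,\ |k|_\infty<2B}
\widehat\chi(k)\widehat K(k)\,e(k\cdot w)+O(2^{-q}).
\]
Indeed, the nonzero integer translates of $w$ are at distance at least $\frac14$
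from the support of $K$, and both $\chi$ and $\widehat\chi$ have Gaussian tails.
The numbers $\widehat K(k)$ are entries of the matrix \eqref{eq:M} at resolution
$O(NL^2)$, and $\widehat\chi$ is a tensor product. The matrix defined by the sum
is therefore applied with two FFTs, two diagonal scalings, and that Galerkin
matrix at accuracy $(\eps/N)^{O(1)}$.

Finally, add the corrections $K(w)-(K*\chi)(w)$ at the $N_u$ listed pairs. The
values of $K*\chi$ and $\widehat\chi$ are computed by Lemma \ref{lem:quad}, after
interpolating $b$ if necessary. For large $C$ the total error is at most $\eps$.
\end{proof}

\subsection{Examples}

\textbf{Example 1.} Consider the extrapolator \eqref{eq:oneway}, with $v>0$
analytic near $[0,1]^d$ and $f$ extended by zero outside that cube. Take
$z=(x,y,\xi/N)$, rescaled to a unit cube, and $b=v(x)^{-2}-|\xi/N|^2$. The cutoff
is $b>0$, and the square root is $N\sqrt{\max(b,0)}$. By Corollary
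\ref{cor:an}, the Galerkin matrix is applied in $N^dL^{O(1)}$ operations in
every dimension.

\medskip\noindent
\textbf{Example 2.} Theorem \ref{thm:main} covers every operator
\[
(Tf)(x)=\int_{\{\theta:(x,\theta)\in S\}}
a(x,\theta)\,e(\Phi(x,\theta))\,f(Y(x,\theta))\,d\theta
\]
with bounded semialgebraic data. For $\Phi=0$ these are generalized Radon
transforms over families of curves, surfaces or solids. The sets may have
corners and cusps, and may change topology with $x$. A composition of two such
operators has the same form, so no transversality condition is needed to treat
it.

\medskip\noindent
\textbf{Example 3.} Consider the sum
$\sum_{\xi\in\Omega}e(\phi(x,\xi))\widehat f(\xi)$ for
$x\in[0,1)^d\cap N^{-1}\Z^d$. An affine change of variables puts it in the
setting of Corollary \ref{cor:samp}. For the analytic homogeneous phases of
\cite{LYY}, the unresolved pairs are among those with $\xi=0$. Now let
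\[
\phi(x,\xi)=x\cdot\xi+c(x)\,|\xi-Nv(x)|,
\]
with $c$ and the vector field $v$ analytic near $[0,1]^d$. The conical point
moves with $x$, so no fixed family of coronas isolates it. For small $c_2$,
every pair with $|\xi-Nv(x)|>1$ is resolved. Thus $N_u=O(N^d)$, and the sum
costs $N^dL^{O(1)}$ operations.

\section{Conclusion}\label{sec:concl}

The number of large wave packet coefficients of a kernel is bounded by the
dimension of the space that polynomial differential operators generate from
it. This replaces the case-by-case analysis of singular sets with one dimension
count. It gives a single quasi-linear algorithm for the Galerkin matrices of
all operators \eqref{eq:T} with semialgebraic data.

Two limitations remain. First, these are operation counts. The constants and
the logarithmic exponents in the precomputation are large, we have not analyzed
rounding errors, and we report no implementation. Second, point sampling across
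a singular hypersurface can leave about $N^{2d-1}$ unresolved pairs. For
$d\ge2$, Corollary \ref{cor:samp} is then not quasi-linear, and we do not know
whether a quasi-linear algorithm exists for all such sampled matrices.

\end{document}
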